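# Uniform Approximation with Sparsely Firing Quadratic Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with the Rectified Quadratic Unit (ReQU) activation $\max(0,x)^2$ are known to approximate $r$-Hölder functions of $d$ variables to uniform accuracy $\epsilon$ with $\mathcal O(\epsilon^{-d/2r})$ neurons. We determine how far this count can be lowered in terms of the number of neurons that fire on one input. For networks of any depth with $U$ neurons, $W$ nonzero weights and at most $k$ firing neurons, the worst-case error has the exact order
$$\big(Wk\log(eU/k)\big)^{-r/d},\qquad k_0(d,r)\le k\le U\le W\le U^2 .$$
We also bound the least $k$ for which $\mathcal O(\epsilon^{-d/2r})$ neurons suffice. Up to factors depending only on $d$, it lies between $r^{d/(d+2)}$ and $r\log^4r$ for $r\ge2$. In comparison, depth $\mathcal O(\log r)$ suffices for this rate, while realizing general Taylor polynomials exactly takes at least of order $r^{d/2}$ firing neurons.

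## 1 Introduction

A rectified neuron contributes to the output only when it *fires*, that is, when its argument is positive. The size of a network measures what must be stored, while the number of firing neurons measures how much of it one input uses. Both matter for the ReQU, which was adopted in Transformers for efficiency [19] and was later found to combine accuracy with sparse firing particularly well [25].

Abdeljawad [1] showed that ReQU networks with $\mathcal O(\epsilon^{-d/2r})$ neurons approximate a Hölder ball to accuracy $\epsilon$, with depth logarithmic in $r$ and $d$, and asked for lower bounds. His networks realize piecewise Taylor polynomials. On every input, of order $\epsilon^{-d/2r}$ of their neurons fire.

We ask how many of the neurons must fire at this rate, and how many neurons can be saved by letting more of them fire. A number independent of $\epsilon$ suffices, although it must grow as a power of $r$. Beyond a constant, we find the trade-off exactly, including its logarithmic factor.

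### 1.1 Prior and Related Work

Smooth functions were approximated by ReQU networks in [1, 6, 12], and the construction in [1] builds on [10]. For the ReLU activation $\max(0,x)$, bit extraction [4] gives the rate $W^{-2r/d}$ [18, 23, 24]. For width $N$ and depth $L$, the rate $(N^2L^2\log N)^{-r/d}$ was obtained in [17] for $r\le1$, and recently by Nagler [15] for all $r$. These results do not limit firing.

The largest number of firing gates was studied for threshold circuits under the name *energy complexity* [20, 21]. Learning bounds for sparsely firing ReLU networks with one hidden layer appear in [2, 13]. Lipschitz functions are approximated in [5] by sparse models that use a separate hashing router.

For piecewise polynomial activations, the standard VC-dimension bounds are $\mathcal O(WU)$ and $\mathcal O(WL^2+WL\log W)$ [3, 4]. A nonconstant network with at most $k$ firing neurons has at most $k$ hidden layers, so these bounds give $\mathcal O(W\min\{U,k^2+k\log W\})$. At $k=\sqrt U$ this exceeds our bound by a factor of order $\sqrt U/\log U$.

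| | Activation | Size | Firing neurons | Uniform error |
|---|---|---|---|---|
| Abdeljawad [1] | ReQU | $U$ neurons | not limited | $\mathcal O(U^{-2r/d})$ |
| Siegel [18] | ReLU | $W$ weights | not limited | $\Theta(W^{-2r/d})$ |
| Nagler [15] | ReLU | width $N$, depth $L$ | not limited | $\mathcal O((N^2L^2\log N)^{-r/d})$ |
| This work | ReQU | $U$ neurons, $W$ weights | at most $k$ | $\Theta((Wk\log(eU/k))^{-r/d})$ |

*Table 1: Approximation rates for functions of smoothness $r$.*

Several of our tools come from earlier work.

- Firing sets are counted in [20], and parameter sign patterns in [8].
- Selecting one neuron by a concave quadratic occurs in [2].
- Shifted grids are used in [1, 10, 14], and multiscale encodings in [18].
- Lemma 3.9 adapts the polynomial evaluation data structure of Kedlaya and Umans [9].
- Lemma 3.10 combines a parameter count in the style of Paterson and Stockmeyer [16] with a classical sublevel set estimate (see [7]).

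### 1.2 Contributions

- We prove matching upper and lower bounds in terms of neurons, weights and firing neurons (Theorem 3.1). With a sufficiently large constant number of firing neurons, the optimal neuron count is of order $\epsilon^{-d/2r}/\sqrt{\log(1/\epsilon)}$. It decreases to $\epsilon^{-d/3r}$ as the restriction is removed.
- We show that the rate of [1] requires at least $c_d\,r^{d/(d+2)}$ firing neurons and is attained with $C_d\,r\log^4r$ of them (Theorem 3.3).

The two exponents in the second result agree as $d\to\infty$, but we do not determine the exact exponent for fixed $d$. The magnitudes of the weights are unrestricted, and our constructions use large ones.

### 1.3 Notation

We write $\rho(t)=\max(0,t)^2$, and $\|\cdot\|_\infty$ for the uniform norm on $[0,1]^d$. Using $[-1,1]^d$ instead changes only constants. The floor of a vector is taken coordinatewise. Positive constants $c,C$ may depend on $d$ and $r$ and may change from line to line. Constants $c_d,C_d$ depend on $d$ alone. We write $a\asymp b$ if $cb\le a\le Cb$.

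### 1.4 Outline

Section 2 defines the function class and the networks. Section 3 states the theorems and derives them from five lemmas. The longer proofs of lemmas are in Appendix A.

## 2 Preliminaries

### 2.1 Functions of Hölder smoothness

Let $r>0$ and $m=\lceil r\rceil-1$. For a $C^m$ function $g$, put
$$|g|_r=\max_{|\alpha|=m}\ \sup_{x\ne y}\frac{|\partial^\alpha g(x)-\partial^\alpha g(y)|}{|x-y|^{r-m}},$$
with the supremum over its domain. Let $\mathcal H^r$ consist of the $f\in C^m(\mathbb R^d)$ with $|f|_r\le1$ and $|\partial^\alpha f|\le1$ for $|\alpha|\le m$. Balls of other radii follow by scaling.

Let $\mathcal P$ be the space of polynomials of degree at most $m$, and let $D=\dim\mathcal P\le(r+1)^d$. If $\mathsf Tg\in\mathcal P$ is the Taylor polynomial of $g$ at $0$, then
$$\|g-\mathsf Tg\|_\infty\le C_0|g|_r,\qquad C_0=C_0(d,r).\tag{2.1}$$
For an integer $b\ge1$ and $a\in\{0,\dots,b-1\}^d$, define
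$$(Z_{b,a}g)(y)=b^r g\big((a+y)/b\big),\qquad y\in[0,1]^d .$$
Then $|Z_{b,a}g-p|_r\le|g|_r$ for every $p\in\mathcal P$.

We use the entropy bound of Kolmogorov and Tikhomirov [11]: a family on $[0,1]^d$ that is bounded in the $r$-Hölder norm contains, for each $0<\delta\le1$, a uniform $\delta$-net with at most $2^{C\delta^{-d/r}}$ elements. Here $C$ also depends on the norm bound.

### 2.2 Mathematical definitions of neural networks

**Definition 2.1.** A ReQU network with $L$ hidden layers is a composition
$$\Phi=A_{L+1}\circ\rho\circ A_L\circ\dots\circ\rho\circ A_1,$$
where the $A_i$ are affine and $\rho$ acts coordinatewise. Its *neurons* are the coordinates of the hidden layers. Its *weights* are the nonzero matrix and bias entries. A neuron *fires* at $x$ if its output there is positive. The *activity* of $\Phi$ is the maximum over $x\in[0,1]^d$ of the number of neurons, in all layers together, that fire at $x$.

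**Definition 2.2.** Let
$$E(U,W,k)=\sup_{f\in\mathcal H^r}\ \inf_\Phi\|f-\Phi\|_\infty,$$
where $\Phi$ has any depth, at most $U$ neurons, at most $W$ weights and activity at most $k$. We write $E(U,k)$ when the number of weights is unrestricted.

The identities
$$t^2=\rho(t)+\rho(-t),\qquad 4yz=(y+z)^2-(y-z)^2\tag{2.2}$$
realize a product of arbitrary real numbers with four neurons, of which at most two fire. Taking $z=1$ carries a number through a layer at the same cost. The four neurons $\rho(\pm t\pm1)$ give both $t$ and $t^2$ as affine combinations.

## 3 Approximation error of smooth functions by sparsely firing ReQU networks

**Theorem 3.1.** Let $d\in\mathbb N$ and $r>0$. There is $k_0=k_0(d,r)$ such that, for all integers $k_0\le k\le U\le W\le U^2$,
$$E(U,W,k)\asymp\Big(Wk\log\frac{eU}{k}\Big)^{-r/d}.$$
The lower bound holds for all $W\ge1$ and $1\le k\le U$, even if arbitrary skip connections are allowed.

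A network with $U\ge1$ neurons has at most $C_dU^2$ weights. Hence $E(U,k)\asymp(U^2k\log(eU/k))^{-r/d}$ for $k_0\le k\le U$. Solving for $U$ gives the following.

**Corollary 3.2.** Let $\epsilon$ be sufficiently small, put $H=\epsilon^{-d/r}$, and let $k_0\le k\le H^{1/3}$. The least $U$ with $E(U,k)\le\epsilon$ satisfies
$$U\asymp\sqrt{\frac{H}{k\log(eH/k^3)}} .$$
For $k\ge H^{1/3}$ it satisfies $U\asymp H^{1/3}$.

In particular, the least activity compatible with the rate of [1],
$$k^*(d,r)=\min\Big\{k:\ \sup_{U\ge1}U^{2r/d}E(U,k)<\infty\Big\},$$
is finite. The second theorem describes its dependence on the smoothness.

**Theorem 3.3.** For all $d\in\mathbb N$ and $r\ge2$,
$$c_d\,r^{d/(d+2)}\le k^*(d,r)\le C_d\,r(\log r)^4 .$$

**Remark 3.4 (Taylor polynomials).** The polynomial pieces of networks of activity $k$ belong to a family with at most $C_dk^2$ parameters (Appendix A.4). Realizing each member of $\mathcal P$ on an open set therefore requires $k\ge c_d\,r^{d/2}$. For $d\ge3$ and large $r$, no construction that realizes the local Taylor polynomials exactly can reach the upper bound of Theorem 3.3.

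**Remark 3.5 (ReLU).** Neither upper bound holds for the ReLU. On a segment where the earlier layers are affine, a neuron that changes state fires near an endpoint. Each layer thus cuts the segment into at most $2k+1$ pieces. After $k+1$ layers every piece has a silent layer, and the output is constant on it. There are therefore at most $(2k+1)^{k+1}$ affine pieces on a segment, however large $U$ is.

Both upper bounds are obtained by computing on a finite grid and then converting the computation into a network. We use four kinds of *gates*:

- the product $(y,z)\mapsto yz$, of size $1$;
- the neuron $t\mapsto\rho(t)$, of size $1$;
- a floor $t\mapsto\lfloor t\rfloor$ with domain $[0,N)$, of size $N$;
- a table $i\mapsto a_i\in\mathbb R$ with domain $\{0,\dots,N-1\}$, of size $N$.

A *round* takes a list of real registers and applies gates in parallel to affine combinations of them. Its new registers are affine combinations of the old ones and the gate outputs. A *program* is a finite sequence of rounds. Its *length* is the sum, over the rounds, of the numbers of gates, old registers and new registers. It *runs on* a set if, for all inputs in that set, every gate receives an argument in its domain. A tuple of bounded integers can address a table through its mixed-radix value, which is affine in the tuple.

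**Lemma 3.6.** Let $B\ge2$ and $n\ge1$ be integers, and put $Q=B^n$ and $G=\{0,1/Q,\dots,1-1/Q\}^d$. Suppose that a program of length $\lambda$, with gate sizes $N_i$, runs on $G$ and approximates $f\in\mathcal H^r$ there within $\delta$. Then some ReQU network satisfies
$$\|f-\Phi\|_\infty\le\delta+C_dQ^{-\min(r,1)},$$
has activity at most $C_d(\lambda+n)$, and has at most $C_d(\lambda+nB+\sum_i\sqrt{N_i})$ neurons. If each round has at most $w$ registers and gates, the network has at most $C(d,w)(\lambda+nB+\sum_iN_i)$ weights.

The proof is in Appendix A.1. The next lemma refines an approximation on $b^d$ subcubes at once, using one symbol of $\mathcal O(b^d)$ bits. Put
$$\mathcal G=\{g\in C^m([0,1]^d):\ |g|_r\le1,\ \|g\|_\infty\le C_0+1\}.$$

**Lemma 3.7.** There is an integer $C_1=C_1(d,r)$ with the following property. For every integer $b\ge2$ there are polynomials $p_{b,v,a}\in\mathcal P$, indexed by $0\le v<2^{C_1b^d}$ and $a\in\{0,\dots,b-1\}^d$, such that every $g\in\mathcal G$ has a symbol $v$ with
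$$Z_{b,a}g-p_{b,v,a}\in\mathcal G\quad\text{for all }a.$$

*Proof.* By (2.1), the Taylor polynomials of the members of $\mathcal G$ have bounded coefficients. Hence $\mathcal G$ is bounded in the Hölder norm, and it contains a $b^{-r}$-net $\{g_v\}$ of the stated size. Set $p_{b,v,a}=\mathsf TZ_{b,a}g_v$. If $\|g-g_v\|_\infty\le b^{-r}$, then (2.1) gives $\|Z_{b,a}g-p_{b,v,a}\|_\infty\le1+C_0$. The seminorm of this function is at most $1$. ∎

A class *shatters* a finite set if its members realize every assignment of strict signs to that set.

**Lemma 3.8.** Let $W\ge1$ and $1\le k\le U$. The ReQU networks with at most $U$ neurons, at most $W$ weights and activity at most $k$ shatter at most $C_dWk\log(eU/k)$ points of $[0,1]^d$. This remains true with skip connections.

The proof is in Appendix A.2.

**Proof of Theorem 3.1.** Write $\Lambda=Wk\log(eU/k)$.

*Lower bound.* Let $M$ be the least integer such that $M^d$ exceeds the bound of Lemma 3.8. Then $M^d\le C\Lambda$. Let $x_i$ be the centers of the $M^d$ grid cubes of side $1/M$, and fix $\psi\in C_c^\infty((-\frac12,\frac12)^d)$ with $\psi(0)=1$. For a small $c$, all the functions
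$$cM^{-r}\sum_i\pm\,\psi(M(x-x_i))$$
belong to $\mathcal H^r$. If each had an approximant with error below $cM^{-r}$, the networks would shatter the centers. Hence $E(U,W,k)\ge c\Lambda^{-r/d}$.

*Upper bound.* Let $2\le k\le U\le W\le U^2$. We first allow constant multiples of all three budgets.

**Step 1: parameters.** Put $M=\lfloor W^{1/d}\rfloor$ and $J=\lfloor d^{-1}\log_2k\rfloor$. Let $b$ be the largest integer $b\ge2$ with $2^{C_1b^d}b^d\le U/k$, or $b=2$ if there is none. Put $V=2^{C_1b^d}$. Since $b+1$ violates the defining inequality, $b^d\ge c\log(eU/k)$. Thus
$$Vb^d\le CU/k,\qquad (M2^Jb)^d\ge c\Lambda.\tag{3.1}$$
Set $b_l=2$ for $0\le l<J$, and $b_J=b$.

**Step 2: encoding.** Split the cube into $M^d$ blocks, indexed by $\beta\in\{0,\dots,M-1\}^d$. Put $p_\beta=\mathsf TZ_{M,\beta}f$. Each block is the root of a tree, and the root carries the function $Z_{M,\beta}f-p_\beta\in\mathcal G$.

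A node at level $l\le J$ that carries $g$ receives the symbol $v<V$ given by Lemma 3.7 for $g$ and $b_l$. Its children carry the functions $Z_{b_l,a}g-p_{b_l,v,a}\in\mathcal G$.

Give the root the number $0$. For $l<J$, give child $a$ of node $\nu$ the number $2^d\nu+\sum_j2^{j-1}a_j$. Level $l\le J$ then has $2^{ld}$ nodes, numbered from $0$. List their symbols level by level, in this order, as $v_1,v_2,\dots$. There are at most $2k$ of them. Store them in the single number
$$z_\beta=\sum_iv_iV^{-i}\in[0,1).$$

**Step 3: decoding.** On input $\xi\in[0,1)^d$, compute $\beta=\lfloor M\xi\rfloor$ and $y=M\xi-\beta$. Read $z=z_\beta$ and the coefficients of $p_\beta$ from $D+1$ tables of size $M^d$. Set $S=M^{-r}p_\beta(y)$ and $\nu=0$.

Put $h_0=1/M$ and $h_{l+1}=h_l/b_l$. For $l=0,\dots,J$, do the following.

1. Set $v=0$. For $i=0,\dots,2^{ld}-1$, execute
$$u\leftarrow\lfloor Vz\rfloor,\qquad z\leftarrow Vz-u,\qquad v\leftarrow v+u\,\rho\big(1-(\nu-i)^2\big).$$
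This consumes the symbols of level $l$ and keeps that of node $\nu$.
2. Set $a\leftarrow\lfloor b_ly\rfloor$ and $y\leftarrow b_ly-a$. If $l<J$, replace $\nu$ by the number of its child $a$.
3. Read the coefficients of $p_{b_l,v,a}$ from $D$ tables of size at most $Vb^d$. Add $h_{l+1}^r\,p_{b_l,v,a}(y)$ to $S$.

At the start of stage $l$ we have $f(\xi)=S+h_l^rg(y)$, where $g\in\mathcal G$ is carried by the current node. This holds at the root, and the definition of the children preserves it. By (3.1), the final error is at most $(C_0+1)h_{J+1}^r\le C\Lambda^{-r/d}$.

**Step 4: costs.** The program has at most $Ck$ rounds, each with at most $C$ registers and gates. Its initial part has at most $C$ gates, of size at most $W$. The remaining gates, at most $Ck$ in number, have size at most $CU/k$. Therefore
$$\lambda\le Ck,\qquad\sum_i\sqrt{N_i}\le CU,\qquad\sum_iN_i\le CW.$$
Apply Lemma 3.6 with $B=U$ and $n=\lceil3r/(d\min(r,1))\rceil$. Since $\Lambda\le U^3$, the additional error is at most $C\Lambda^{-r/d}$. For some integer $C_2=C_2(d,r)$, the network has at most $C_2U$ neurons, at most $C_2W$ weights and activity at most $C_2k$.

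Finally let $k_0=2C_2$. Given $k\ge k_0$, use this construction with
$$k'=\lfloor k/C_2\rfloor,\qquad U'=\lfloor U/C_2\rfloor,\qquad W'=\min\{\lfloor W/C_2\rfloor,U'^2\}.$$
These satisfy $2\le k'\le U'\le W'\le U'^2$ and $W'k'\log(eU'/k')\ge c\Lambda$. ∎

This program reads all $D$ coefficients of a polynomial, so its length is at least $c_d\,r^d$. The next lemma evaluates a polynomial without reading its coefficients, at the price of tables that are $T$ times larger.

**Lemma 3.9.** Let $r\ge2$, and let $T$ be an integer that is sufficiently large in terms of $d$ and $r$. Let $p_0,\dots,p_{I-1}\in\mathcal P$ have integer coefficients of modulus at most $T^{3r}$. There is a program of length at most $C_d\,r(\log r)^3$, with gates of size at most $CIT$, that runs on $\{0,\dots,I-1\}\times[0,1)^d$ and returns $p_i(y)$ within $1$ on input $(i,y)$.

In the other direction, fixed activity limits the rate even for a single polynomial.

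**Lemma 3.10.** For all $d,k\ge1$ there are a polynomial $f$ and a constant $c(d,k)>0$ such that every ReQU network with at most $U$ neurons and activity at most $k$ satisfies
$$\|f-\Phi\|_\infty\ge c(d,k)\,(U+1)^{-C_dk^{1+2/d}} .$$

These two lemmas are proved in Appendices A.3 and A.4.

**Proof of Theorem 3.3.** For every $r$, a nonzero multiple of the polynomial in Lemma 3.10 agrees on the cube with a member of $\mathcal H^r$. Thus $E(U,k)=\mathcal O(U^{-2r/d})$ forces $C_dk^{1+2/d}\ge2r/d$. This is the lower bound.

For the upper bound, the finest partition will have about $U^2$ cells, which leaves no room to enlarge its tables. We therefore place most of the precision on coarser partitions. What remains on the finest partition comes from a small dictionary.

**Step 1: partitions.** Let $J$ be the least integer with $2^J\ge3rD+1$, so that $J\le C_d\log r$. For large $U$, let $t$ be the largest integer such that $M=t^{2^J}$ satisfies $M^d\le U^2$. Then $t\to\infty$ as $U\to\infty$, and $M\ge cU^{2/d}$. Put
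$$T_j=t^{2^{J-j}},\qquad M_j=M/T_j\quad(0\le j\le J),\qquad M_{J+1}=M.$$
The partitions of $[0,1)^d$ into cubes of side $1/M_j$ are nested, and $M_0=1$. Let $f_j$ be the piecewise Taylor polynomial of $f$ on the $j$th partition, and let $f_{-1}=0$. By (2.1), $|f-f_j|\le C_0M_j^{-r}$.

**Step 2: rounding.** On a cell of level $j$, write $M^r(f_j-f_{j-1})$ as a member of $\mathcal P$ in the local coordinate $y\in[0,1)^d$. Its uniform norm, and hence each coefficient, is at most $CT_0^r$ if $j=0$ and at most $CT_{j-1}^r$ if $j\ge1$. Round the coefficients to integers. This changes its values by at most $D$.

Since $T_{j-1}=T_j^2$, for large $t$ the rounded coefficients are at most $T_j^{3r}$ in modulus when $j\le J$. When $j=J+1$ they are at most $t^{2r}$.

**Step 3: evaluation.** At each level, $d$ floors of size at most $M$ give the cell and the local coordinate of the input. For $j\le J$, apply Lemma 3.9 with $I=M_j^d$ and $T=T_j$. Here $IT\le M^d$.

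At level $J+1$, the number $I$ of distinct rounded polynomials is at most $(2t^{2r}+1)^D\le t^{3rD}$. One table of size $M^d$ maps each cell to the index of its polynomial. Now apply Lemma 3.9 with $T=t$. By the choice of $J$, we have $IT\le t^{3rD+1}\le M$.

Run the $J+2$ evaluations in turn, keeping the input and a running sum, and multiply the result by $M^{-r}$. The error is at most
$$\big(C_0+(J+2)(D+1)\big)M^{-r}\le CU^{-2r/d}.$$
The length is at most $C_d\,r(\log r)^4$, and every gate has size at most $CU^2$.

Lemma 3.6, with $B=U$ and $n=\lceil2r\rceil$, gives a network with at most $CU$ neurons, activity at most $C_d\,r(\log r)^4$ and error at most $CU^{-2r/d}$. Rescaling $U$ by a constant completes the proof. ∎

## Appendix A. Proofs for Section 3

### A.1 Proof of Lemma 3.6

All firing bounds below hold on every real input, including inputs on which a subnetwork returns a wrong value. The constants in Steps 1–3 are absolute unless stated otherwise.

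**Step 1: a staircase with a flag.** The function
$$\chi(z)=\tfrac12\big(\rho(z)-2\rho(z-1)+\rho(z-2)\big)$$
takes values in $[0,1]$ and equals $1$ for $z\ge2$. For $z\le0$, none of its neurons fires. Given an integer $R\ge1$ and $0<\eta\le\frac12$, put
$$q_j(t)=\frac8\eta(t-j)(j+1-t),\qquad \sigma(t)=\sum_{j=0}^{R-1}j\,\chi(q_j(t)),\qquad\gamma(t)=\sum_{j=0}^{R-1}\chi(q_j(t)-2).$$
Each $q_j$ is affine in $(t,t^2)$ and is positive only on $(j,j+1)$. Hence $(\sigma,\gamma)$ is a network with two hidden layers and $\mathcal O(R)$ neurons and weights, in which at most eight neurons fire. We have $0\le\gamma\le1$, and the following two properties hold.

- **(a)** If $\gamma(t)>0$, then some $q_j(t)>2$, so $\sigma(t)=\lfloor t\rfloor$.
- **(b)** If $t\in[0,R]$ and $\operatorname{dist}(t,\mathbb Z)\ge\eta$, then some $q_j(t)\ge4$, so $\gamma(t)=1$.

**Step 2: floors and tables.** On a finite subset of $[0,R)$, we have $\sigma(t+\eta)=\lfloor t\rfloor$ once $\eta$ is small enough. For a floor of size $N$, take $R=\lceil\sqrt N\rceil$ and use
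$$u=\lfloor t/R\rfloor,\qquad\lfloor t\rfloor=Ru+\lfloor t-Ru\rfloor .$$
Two staircases thus realize the gate on any prescribed finite subset of its domain.

For a table of size $N$, rescale the entries affinely into $[0,1]$ and pad their number to $R^2$. One staircase splits the address as $Ru+v$ with $0\le u,v<R$. Put $e_j(t)=\rho(1-4(t-j)^2)$, and return
$$\sum_{j=0}^{R-1}\rho\Big(\sum_{i=0}^{R-1}\sqrt{a_{Ri+j}}\;e_i(u)+e_j(v)-1\Big).$$
On a valid address this equals $a_{Ru+v}$. For arbitrary real $u,v$, at most one $e_i(u)$ and one $e_j(v)$ are positive, and the inner sum lies in $[0,1]$. The $j$th outer neuron can therefore fire only if $e_j(v)>0$.

Every gate of size $N$ is thus realized, on a prescribed finite set, with $\mathcal O(1)$ layers, $\mathcal O(1)$ firing neurons, $\mathcal O(\sqrt N)$ neurons and $\mathcal O(N)$ weights.

**Step 3: programs.** Since $G$ is finite, each gate receives finitely many arguments. Replace it by the network of Step 2 or by (2.2), or keep it if it is a single neuron. Within each round, use the identity network to equalize the depths and to carry the registers.

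Insert an identity layer before and after the gates of each round. This increases the weight count of a gate by at most a constant factor. It also ensures that the affine map between rounds with at most $w$ registers and gates has $\mathcal O(w^2)$ weights.

The resulting network $\Psi$ agrees with the program on $G$. It has $\mathcal O(\lambda)$ layers, $\mathcal O(\lambda)$ firing neurons and $\mathcal O(\lambda+\sum_i\sqrt{N_i})$ neurons. It has at most $C(w)(\lambda+\sum_iN_i)$ weights.

**Step 4: from the grid to the cube.** For $x\in[0,1]^d$, $1\le j\le d$ and $0\le s\le d$, let
$$t_{j,s}=(Q-1)x_j+\frac{s}{d+1}\in[0,Q).$$
Use the staircase with $R=B$ and $\eta=1/((2d+2)Q)$. Start with $t=t_{j,s}$. For $l=n-1,\dots,0$, compute the flag $\gamma(t/B^l)$ and subtract $B^l\sigma(t/B^l)$ from $t$. Let $(\xi_s)_j$ be $Q^{-1}$ times the total subtracted. Let $\Gamma_s\in[0,1]$ be the product of the $dn$ flags for shift $s$, accumulated as they are computed.

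If $\Gamma_s>0$, then (a) shows that $(\xi_s)_j=\lfloor t_{j,s}\rfloor/Q$ for every $j$. Hence $\xi_s\in G$ and $|(\xi_s)_j-x_j|\le2/Q$.

For each $j$, at most one $s$ has $\operatorname{dist}(t_{j,s},\mathbb Z)<1/(2d+2)$. There are $d+1$ shifts, so one of them avoids this for all $j$. For that shift, induction on the digits shows that each argument $t/B^l$ lies in $[0,B)$ and that $t$ changes only by integers. Each argument therefore has distance at least $\eta$ from $\mathbb Z$, and (b) gives $\Gamma_s=1$.

Define
$$\Phi(x)=\sum_{s=0}^d\Gamma_s\prod_{s'<s}(1-\Gamma_{s'})\;\Psi(\xi_s).$$
The coefficients are nonnegative and sum to $1-\prod_s(1-\Gamma_s)=1$. Each term with a positive coefficient satisfies
$$|\Psi(\xi_s)-f(x)|\le\delta+C_dQ^{-\min(r,1)}.$$
The other terms vanish exactly, because (2.2) holds on all of $\mathbb R^2$. This proves the error bound.

The network consists of $d+1$ copies of $\Psi$ and at most $C_dn$ staircases and products. At most $C_d$ additional numbers are carried through its layers, of which there are at most $C_d(\lambda+n)$. The stated costs follow. ∎

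### A.2 Proof of Lemma 3.8

We use Warren's theorem [22] in the form given in [8]: if $P\ge W$, then $P$ real polynomials of degree at most $\Delta$ in $W$ variables have at most $(8e\Delta P/W)^W$ sign vectors in $\{-,0,+\}^P$.

Number the neurons in order of evaluation, adding silent ones if necessary. With or without skip connections, the network has the form
$$z_i=b_i+a_i\cdot x+\sum_{j<i}w_{ij}\rho(z_j)\quad(1\le i\le U+1),\qquad\Phi(x)=z_{U+1}.$$
There are $S\le(U+1)(U+d+1)$ parameter positions, and we may assume $W\le S$. Fix one of the at most $S^W$ choices of $W$ positions allowed to be nonzero. Let $\theta\in\mathbb R^W$ be their values.

Suppose that $x_1,\dots,x_n$ are shattered. We may assume $n\ge W$. For each point $x_t$ and each $A\subset\{1,\dots,U\}$ with $|A|\le k$, define recursively
$$p_{t,A,i}(\theta)=b_i+a_i\cdot x_t+\sum_{j<i,\ j\in A}w_{ij}\,p_{t,A,j}(\theta)^2 .$$
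If $l$ elements of $A$ precede $i$, the degree is at most $2^{l+1}-1$. Thus all degrees are below $2^{k+1}$. There are at most $n(U+1)(eU/k)^k$ of these polynomials.

If $\theta$ has activity at most $k$, their signs determine the sign of each $\Phi(x_t)$. Indeed, suppose that the set $A$ of neurons before $i$ that fire at $x_t$ is known. Then $|A|\le k$ and $z_i=p_{t,A,i}(\theta)$, so we learn the sign of $z_i$. Induction on $i$ reaches the output.

Warren's theorem now gives
$$2^n\le S^W\Big(8e\,2^{k+1}\,\frac nW\,(U+1)\Big(\frac{eU}{k}\Big)^k\Big)^W .$$
The function $k\log(eU/k)$ increases on $[1,U]$, so it is at least both $k$ and $\log(eU)$. Consequently
$$n/W\le\log_2(n/W)+C_d\,k\log(eU/k).$$
Since $\log_2t\le t/2+1$ for $t>0$, the lemma follows. ∎

### A.3 Proof of Lemma 3.9

Put $s=\lceil\log_2r\rceil$ and $n=ds$. Let $\ell$ be a power of two with $4r\le\ell<8r$, and put $A=T^\ell$.

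Let $z\in[0,1)^n$ have the coordinates $y_j^{2^u}$, where $1\le j\le d$ and $0\le u<s$. Writing the exponents in binary gives $p_i(y)=P_i(z)$, where $P_i$ is multilinear with the same coefficients as $p_i$. Let $X=\lfloor Az\rfloor$. For large $T$,
$$|P_i(z)-P_i(X/A)|\le n2^nT^{3r}/A\le1,\qquad|P_i(X/A)|<A.$$
It therefore suffices to compute exactly
$$F_i(X)=A^nP_i(X/A)+A^{n+1}\in[0,2A^{n+1}).$$
The polynomial $F_i$ has integer coefficients.

Put $\mu=2n(\ell(n+1)+1)\le C_d\,rs^2$. For large $T$ we can choose $\mu$ distinct primes $q$ in $(T^{1/(2n)},T^{1/n}]$. Their product $\Pi$ exceeds $T^{\ell(n+1)+1}\ge2A^{n+1}$. The program keeps $i$ in a register and has five parts.

1. *Rounding.* Compute $z$ by repeated squaring. Obtain $X$ by extracting and accumulating the first $\ell$ base-$T$ digits of each coordinate, using floors of size $T$. This has length $\mathcal O(n(s+\ell))$.

2. *Separating the digits.* A number with $2^u$ digits is split into its upper and lower halves in $2^{u-1}$ rounds, each with one floor of size $T$ and $\mathcal O(1)$ registers. Split all current numbers in parallel, and repeat until each digit of $X$ has its own register. The stage for $2^u$ digits handles $n\ell/2^u$ numbers, so it has length $\mathcal O(n\ell)$. The total is $\mathcal O(n\ell\log\ell)$.

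3. *Residues.* If a coordinate of $X$ has digits $x_0,\dots,x_{\ell-1}$, it is congruent modulo $q$ to the affine combination
$$w=\sum_ux_u\,(T^u\bmod q)\in[0,\ell Tq).$$
Its residue $w-q\lfloor w/q\rfloor$ needs one floor of size $\ell T$. All residues are obtained in one round of length $\mathcal O(n\mu)$.

4. *Tables.* For each $q$, the integer
$$a_q=F_i(X)\,(\Pi/q)^{-1}\bmod q\ \in\{0,\dots,q-1\}$$
depends only on $i$ and on $X\bmod q$. Read it from a table of size $Iq^n\le IT$. This is one round of length $\mathcal O(n\mu)$.

5. *Reconstruction.* By the Chinese remainder theorem, $F_i(X)/\Pi$ is the fractional part of $\sum_qa_q/q\in[0,\mu)$. One floor of size $\mu$ gives $F_i(X)$, and an affine map gives $P_i(X/A)$.

The total length is at most $C_d\,rs^3$. Every gate has size at most $\max\{\ell T,IT,\mu\}\le CIT$. ∎

### A.4 Proof of Lemma 3.10

**Step 1: the polynomial pieces.** Let $\mathcal F_k$ be the set of polynomials $q_{k+1}$ obtained from
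$$q_i(x)=b_i+a_i\cdot x+\sum_{j<i}w_{ij}q_j(x)^2,\qquad1\le i\le k+1.$$
This family has $\mu\le C_dk^2$ parameters and is invariant under translations of $x$. Its members have degree at most $2^k$. On the set of inputs with a given firing set, a network of activity at most $k$ agrees with one member of $\mathcal F_k$.

**Step 2: the target.** Choose an integer $1\le\nu\le C_dk^{2/d}$ with $\binom{\nu+d}{d}>\mu$. The derivatives $\partial^\alpha q(0)$, $|\alpha|\le\nu$, of $q\in\mathcal F_k$ are more than $\mu$ polynomials in $\mu$ parameters. They are therefore algebraically dependent, and the vectors of these derivatives lie in a proper algebraic subset.

Choose a polynomial $f$ of degree at most $\nu$ whose vector of derivatives at $0$ lies outside this closed set. By continuity and translation invariance, there are $\delta>0$ and $0<a\le1$ such that
$$\max_{|\alpha|\le\nu}|\partial^\alpha(f-q)(x)|\ge\delta\qquad(x\in[0,a]^d,\ q\in\mathcal F_k).$$
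The $j$th powers of linear forms span the homogeneous polynomials of degree $j$. Hence there are a finite set $\mathcal V$ of unit vectors and $\delta'>0$ such that
$$\max_{v\in\mathcal V,\ 0\le j\le\nu}|\partial_v^j(f-q)(x)|\ge\delta'\qquad(x\in[0,a]^d,\ q\in\mathcal F_k).\tag{A.1}$$
All these choices depend only on $d$ and $k$.

**Step 3: one piece is accurate only on a small set.** Let $g=f-q$ with $q\in\mathcal F_k$, and let $0\le\epsilon<\delta'$. We claim that
$$\operatorname{vol}\{x\in[0,a]^d:|g(x)|\le\epsilon\}\le C(d,k)\,\epsilon^{1/\nu}.\tag{A.2}$$
By (A.1), each point of this set satisfies $|\partial_v^jg|\ge\delta'$ for some $v\in\mathcal V$ and $1\le j\le\nu$. Fix $v$ and $j$. On a line parallel to $v$, this inequality defines at most $2\max\{\nu,2^k\}+1$ closed intervals inside the cube.

Suppose that $\{|g|\le\epsilon\}$ has measure $l>0$ in one of these intervals. It then contains $j+1$ points at mutual distances at least $l/j$. The mean value theorem for divided differences gives
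$$\frac{\delta'}{j!}\le(j+1)\,\epsilon\,(j/l)^j .$$
Thus $l\le C(\nu)(\epsilon/\delta')^{1/\nu}$. Integrating over the parallel lines and summing over $v$ and $j$ proves (A.2).

**Step 4: counting the pieces.** Let $\epsilon=\|f-\Phi\|_\infty$. We may assume $\epsilon<\delta'$. The network has at most $(U+1)^k$ firing sets, so $[0,a]^d$ is covered by that many sets of the form in (A.2). Hence
$$a^d\le C(d,k)\,(U+1)^k\,\epsilon^{1/\nu}.$$
This gives $\epsilon\ge c(d,k)(U+1)^{-k\nu}$, and $k\nu\le C_dk^{1+2/d}$. ∎
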